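# On Order Barriers for Itô–Taylor Methods for Free Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For classical stochastic differential equations with smooth coefficients, a finite list of iterated integrals per step yields any prescribed strong order. We ask which orders such lists yield for free stochastic differential equations (fSDEs). We consider equations driven by one free Brownian motion, with real analytic coefficients and a diffusion symbol that does not vanish on the diagonal. On each step of a uniform grid, a method receives the rescaled copy of a fixed finite family of multiple Wigner integrals and may process it arbitrarily. We prove that the supremum of the strong orders attainable in $L_2(\varphi)$ is $1/2$, $3/2$ or $\infty$. It exceeds $1/2$ exactly when a substitution $Z=f(X)$ turns the noise into $dW-\kappa Z\,dW\,Z$. It is infinite exactly when, in addition, the drift of $Z$ is at most quadratic. The lower bounds rest on a second result: finitely many multiple Wigner integrals never generate the von Neumann algebra of free Brownian motion.

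**AMS Codes** 46L54, 46L53, 60H10, 60H35, 65C30

## 1 Introduction

Free stochastic calculus, as developed by P. Biane and R. Speicher [4], describes diffusions of Hermitian matrices in the limit of large dimension. We study equations
$$
dX_t=a(X_t)\,dt+\sum_{i=1}^d b^i(X_t)\,dW_t\,c^i(X_t) \tag{1.1}
$$
driven by a free Brownian motion $W$. Local existence and many examples are due to V. Kargin [11].

G. Schlüchtermann and M. Wibmer introduced the free Euler–Maruyama method, of strong order $\gamma=1/2$ [19]. Theta methods followed in [16], and a method of order one for the free Cox–Ingersoll–Ross (CIR) equation in [15]. In [20], Schlüchtermann and Wibmer construct Milstein-type methods of order one. For $d=1$ and affine diffusion they evaluate the iterated integrals of the Itô–Taylor expansion exactly. In general they approximate them by subdividing each step into about $1/\Delta t$ pieces.

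In the commutative theory, J. Clark and R. Cameron [6] showed that increments alone do not in general give more than order $1/2$. This barrier disappears once the Lévy areas are supplied, and finitely many further iterated integrals give any order [12]. The free Lévy area exists [5]. However, as A. Deya and R. Schott observed [7], equation (1.1) calls for integrals $\iint dW_u\,A\,dW_s$ with an operator $A$ inserted. In the Milstein term of [20], this operator depends on the current state. This suggests the following question.

*If finitely many iterated integrals of our choice, of any multiplicity, are supplied exactly on every step, which strong orders can be reached?*

We answer it in $L_2(\varphi)$, for analytic coefficients whose symbol $\sigma(x,y)=\sum_i b^i(x)c^i(y)$ is symmetric and nonzero on the diagonal. The answer is governed by
$$
R(x,y,z)=\frac{\sigma(x,y)\sigma(x,z)}{(x-y)(x-z)}+\frac{\sigma(y,x)\sigma(y,z)}{(y-x)(y-z)}+\frac{\sigma(z,x)\sigma(z,y)}{(z-x)(z-y)}. \tag{1.2}
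$$
If $R$ is not constant, no finite list improves on the order of the Euler–Maruyama method. If $R$ equals a constant $\kappa$, a substitution gives $dZ=\alpha_t(Z)\,dt+dW-\kappa Z\,dW\,Z$. The best order is then exactly $3/2$, unless every $\alpha_t$ is a polynomial of degree at most two, in which case every order can be reached. All three cases occur among the four test equations of [20].

The main difficulty is that the samples are nonlinear in $W$ and may be processed arbitrarily, so counting them proves nothing. Indeed, by the recent preprints [17, 21] on the isomorphism of the free group factors, two self-adjoint functionals of a free Brownian path generate its whole von Neumann algebra. With these as samples the error would be zero. We prove that finitely many multiple Wigner integrals cannot have this property. The closest earlier work known to us is T. Mai's use of free Malliavin calculus to exclude atoms for such integrals [13].

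Our results concern the information contained in the samples, not the cost of simulating or processing them. The family of samples is fixed up to Brownian scaling and does not depend on the state. In particular, the subdivision method of [20], whose number of samples per step grows, lies outside the class considered.

Section 2 collects preliminaries, and Section 3 derives the normal form. Section 4 states the main theorem and reduces it to one-step estimates. Section 5 proves the result on Wigner integrals. Sections 6 and 7 treat nonconstant and constant $R$, and Section 8 contains examples.

## 2 Preliminaries - Free Stochastic Calculus

### 2.1 Free Brownian Motion and Stochastic Integrals

Let $(\mathcal A,\varphi)$ be a von Neumann algebra with a faithful normal tracial state. Let $W$ be a free Brownian motion, free from a subalgebra $\mathcal A_0$, and put $\mathcal A_t=\mathcal A_0\vee W^*(W_s:s\le t)$. We write $\|\cdot\|$ for the operator norm, $\operatorname{dist}_2$ for the distance in $L_2(\varphi)$, and $E_{\mathcal B}$ for the trace-preserving conditional expectation onto $\mathcal B$.

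From [4] we use the Itô isometry, the product rule with $dW_t\,A_t\,dW_t=\varphi(A_t)\,dt$, and the inequality
$$
\Big\|\int A_s\,dW_s\,B_s\Big\|\le2\sqrt2\,\Big(\int\|A_s\|^2\|B_s\|^2\,ds\Big)^{1/2}. \tag{2.1}
$$

### 2.2 Multiple Wigner Integrals

The following facts are in [4, Section 5]. Let $H=L^2[0,1]$ and $\mathcal W=W^*(W_s:s\le1)$. The multiple Wigner integrals $I_n:H^{\otimes n}\to\mathcal W$ identify $L_2(\mathcal W)$ with $\bigoplus_{n\ge0}H^{\otimes n}$, and $\|I_n(K)\|\le(n+1)\|K\|$. The product $I_m(K)I_n(K')$ equals $I_{m+n}(K\otimes K')$ plus finitely many integrals of lower order. Finite sums of multiple Wigner integrals thus form a $*$-algebra $\mathcal P$.

Fix a real orthonormal basis $e_1,e_2,\dots$ of $H$. For a word $v=j_1\dots j_n$, put $e_v=e_{j_1}\otimes\dots\otimes e_{j_n}$ and $U_v=I_n(e_v)$, and let $\bar v$ be the reversed word. Then $U_v^*=U_{\bar v}$. If $l_v$ denotes the isometry $U_w\mapsto U_{vw}$, left multiplication by $U_v$ is
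$$
U_v=\sum_{v=v'v''}l_{v'}\,l_{\overline{v''}}^{\,*}. \tag{2.2}
$$

### 2.3 Operator Integrals and Taylor Expansion

Let $A$ be self-adjoint and let $\Theta$ be a smooth function of three variables. After a cutoff away from the spectrum, write $\Theta(x)=\int\hat\Theta(\xi)e^{i\xi\cdot x}d\xi$ and set
$$
T^A_\Theta(U,V)=\int\hat\Theta(\xi)\,e^{i\xi_1A}Ue^{i\xi_2A}Ve^{i\xi_3A}\,d\xi .
$$
For a function $\Lambda$ of two variables, $T^A_\Lambda(U)$ is defined likewise. For smooth $\psi$ with divided differences $\psi^{[n]}$, and self-adjoint $U$, we have [3]
$$
\psi(A+U)=\psi(A)+T^A_{\psi^{[1]}}(U)+T^A_{\psi^{[2]}}(U,U)+O(\|U\|^3). \tag{2.3}
$$
We also use $\|\psi(A)-\psi(A')\|_2\le\operatorname{Lip}(\psi)\|A-A'\|_2$ for self-adjoint $A,A'$. For operators, $O(\cdot)$ always refers to the operator norm.

## 3 Free Stochastic Differential Equations and Their Normal Form

The following assumption is in force throughout.

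**Assumption 3.1.** The functions $a,b^i,c^i$ are real-valued and real analytic on an open interval $J$. The symbol $\sigma$ is symmetric, and $\sigma(x,x)\ne0$ on $J$. The process $(X_t)_{0\le t\le T}$, with $T>0$, is an adapted, norm continuous, self-adjoint solution of (1.1) with spectra in $J$.

These spectra lie in one compact subinterval of $J$. Let $\mu_t$ be the distribution of $X_t$. For smooth $\psi$, the free Itô formula [4, Section 4.3] reads
$$
d\psi(X_t)=T^{X_t}_{\psi^{[1]}\sigma}(dW_t)+\Big((\psi'a)(X_t)+\int\psi^{[2]}(X_t,y,X_t)\,\sigma(X_t,y)^2\,\mu_t(dy)\Big)dt. \tag{3.1}
$$
We measure the dependence of a function on its middle variable by
$$
\operatorname{osc}_\mu(\Theta)=\Big\|\Theta(x,y,z)-\int\Theta(x,y',z)\,\mu(dy')\Big\|_{L^2(\mu^{\otimes3})}.
$$

**Lemma 3.2.** *Let $0<t<T$. If $\Theta$ is analytic on $J^3$ and depends on its middle variable, then $\operatorname{osc}_{\mu_t}(\Theta)>0$.*

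*Proof.* Suppose the support of $\mu_t$ is finite, and let $q$ be a real polynomial with simple zeros exactly there. The $C^1$ function $s\mapsto\varphi(q(X_s)^2)$ has a minimum at $t$. By (3.1), its derivative at $t$ is $\sum_xq'(x)^2\sigma(x,x)^2\mu_t(\{x\})^2>0$, a contradiction.

So the support $S$ is infinite and compact. If $\operatorname{osc}_{\mu_t}(\Theta)=0$, then $\Theta(x,y,z)-\Theta(x,y',z)$ vanishes on $S^4$. By the identity theorem, applied one variable at a time, it vanishes on $J^4$. ∎

Define
$$
F(x,y,z)=\sigma(x,y)\,\frac{\sigma(x,z)-\sigma(y,z)}{x-y},\qquad \tilde F(x,y,z)=F(z,y,x).
$$
Comparing the coefficients of the three products of $\sigma$ in (1.2) gives
$$
F-\tilde F=(x-z)R. \tag{3.2}
$$
The left side is analytic and vanishes for $x=z$. Hence $R$ extends to a symmetric analytic function on $J^3$.

In terms of $\rho(x,y)=\sigma(x,y)/(x-y)$, constancy of $R$ is a scalar associative Yang–Baxter equation with a constant right side, cf. [1]. We need its familiar rational and trigonometric solutions in the following form.

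**Lemma 3.3.** *We have $R\equiv\kappa$ if and only if there is an analytic $f:J\to\mathbb R$, with $f'$ nowhere zero, such that*
$$
f^{[1]}(x,y)\,\sigma(x,y)=1-\kappa f(x)f(y). \tag{3.3}
$$

*Proof.* For the symbol $\sigma_0(x,y)=1-\kappa xy$ we have $F=-\kappa z\,\sigma_0(x,y)$, so (3.2) gives $R=\kappa$. If (3.3) holds, then $\rho(x,y)$ is the corresponding quotient for $\sigma_0$, evaluated at $(f(x),f(y))$. Since (1.2) depends only on $\rho$, we get $R\equiv\kappa$.

Conversely, let $R\equiv\kappa$. For $x_0\in J$, put $f(x)=(x-x_0)/\sigma(x,x_0)$ near $x_0$. Multiplying $R(x,y,x_0)=\kappa$ by $f(x)f(y)$ gives (3.3) near $(x_0,x_0)$. On the diagonal it reads $\sigma(x,x)f'=1-\kappa f^2$. If $u$ is the primitive of $1/\sigma(x,x)$ vanishing at $x_0$, then
$$
f=u\quad(\kappa=0),\qquad f=\lambda^{-1}\tanh\lambda u\quad(\kappa=\lambda^2),\qquad f=\lambda^{-1}\tan\lambda u\quad(\kappa=-\lambda^2),
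$$
where $\lambda>0$. In the first two cases $f$ extends to $J$.

In the third case, the identity $\sigma(x,x_0)\sin\lambda u(x)=\lambda(x-x_0)\cos\lambda u(x)$ extends to $J$ and excludes $\lambda u(x)=\pi$. As $x_0$ was arbitrary, the open interval $\lambda u(J)$ has length at most $\pi$. Choosing $x_0$ so that this interval is centred at zero, we can again extend $f$ to $J$.

In all cases $f'$ has no zero, and (3.3) extends to $J^2$ by analyticity. ∎

When $R\equiv\kappa$, fix any such $f$ and put $Z_t=f(X_t)$. By (3.1),
$$
dZ_t=\alpha_t(Z_t)\,dt+dW_t-\kappa Z_t\,dW_t\,Z_t, \tag{3.4}
$$
$$
\alpha_t(f(x))=f'(x)a(x)+\int f^{[2]}(x,y,x)\,\sigma(x,y)^2\,\mu_t(dy). \tag{3.5}
$$
Each $\alpha_t$ is analytic on $f(J)$. By (3.1) and Fourier expansion, the time derivative of the integral of a smooth function against $\mu_t^{\otimes m}$ is the integral of a smooth function against $\mu_t^{\otimes(m+1)}$. By induction, $\varphi(Z_t)$ is smooth in $t$, and $\alpha_t(z)$ is smooth in $(t,z)$.

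## 4 Numerical Approximation from Samples

### 4.1 Sample Algebras and the Main Theorem

Let $h=T/L$, $t_k=kh$ and $X_k=X_{t_k}$. Let $\mathcal W_k$ be generated by the increments of $W$ on $[t_k,t_{k+1}]$. Brownian scaling gives an isomorphism
$$
\theta_k:\mathcal W\to\mathcal W_k,\qquad\theta_k(W_u)=h^{-1/2}(W_{t_k+uh}-W_{t_k}).
$$

**Definition 4.1.** A *sample algebra* is a von Neumann subalgebra $\mathcal B\subset\mathcal W$ containing $W_1$. It is of *finite type* if it is generated by finitely many elements of $\mathcal P$. We put
$$
\mathcal B_k=\theta_k(\mathcal B),\qquad\mathcal D_k=\mathcal A_0\vee\mathcal B_0\vee\dots\vee\mathcal B_{k-1},\qquad e(\mathcal B,h)=\operatorname{dist}_2(X_T,\mathcal D_L).
$$

Thus $e(\mathcal B,h)$ is the least error of any approximation built from the initial data and the samples. This includes implicit and multistep methods, and methods that use traces or functional calculus.

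Let $\mathcal B^{(n)}$ be generated by all $I_p(K)$ with $1\le p\le n$, where $K$ is a monomial of degree at most $n$ times the indicator of $\{u_1>\dots>u_p\}$. This algebra is of finite type. It contains the iterated integrals of $(t,W_t)$ of length at most $n$ that correspond to those of the classical Itô–Taylor methods.

**Theorem 4.2.** *Under Assumption 3.1, the following hold for all sufficiently small $h$. The constants $c,C>0$ may depend on the equation, its solution and the sample algebra, but not on $h$.*

1. *If $R$ is not constant, then $c\,h^{1/2}\le e(\mathcal B,h)\le C\,h^{1/2}$ for every $\mathcal B$ of finite type.*
2. *Suppose $R$ is constant and, for some $t\in[0,T]$, $\alpha_t$ is not a polynomial of degree at most two. Then $e(\mathcal B,h)\ge c\,h^{3/2}$ for every $\mathcal B$ of finite type, and $e(\mathcal B^{(4)},h)\le C\,h^{3/2}$.*
3. *If $R$ is constant and every $\alpha_t$ is a polynomial of degree at most two, then $e(\mathcal B^{(n)},h)\le C\,h^{n/2}$ for every $n\ge1$.*

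The lower bounds then also hold in $L_p(\varphi)$ for $2\le p\le\infty$.

### 4.2 Local and Global Errors

Fix a step, and write $t=t_k$ and $\mathcal C_k=\mathcal A_t\vee\mathcal B_k$. Since $\mathcal A_{t+h}=\mathcal A_t*\mathcal W_k$, the space $L_2(\mathcal A_{t+h})\ominus L_2(\mathcal A_t)$ is the orthogonal sum of the spaces
$$
L_2(\mathcal A_t)\otimes L_2^\circ(\mathcal W_k)\otimes L_2^\circ(\mathcal A_t)\otimes\dots\otimes L_2^\circ(\mathcal W_k)\otimes L_2(\mathcal A_t), \tag{4.1}
$$
where $\circ$ denotes the elements of trace zero. On each of them, $E_{\mathcal C_k}$ acts by applying $E_{\mathcal B_k}$ to every factor $L_2^\circ(\mathcal W_k)$.

Define the local errors $\ell_k=\operatorname{dist}_2(X_{k+1},\mathcal C_k)$. Recursions similar to the next one underlie classical lower bounds, see e.g. [14].

**Lemma 4.3.** *For small $h$, we have $c\sum_k\ell_k^2\le e(\mathcal B,h)^2\le C\sum_k\ell_k^2$.*

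*Proof.* Multiply the coefficients by a common smooth cutoff equal to one near the spectra of the solution. For self-adjoint $A\in\mathcal A_t$, let $\Phi(A)$ be the value at time $t+h$ of the solution started from $A$ at time $t$. Picard iteration gives $\Phi(A)\in W^*(A)\vee\mathcal W_k$. The Itô isometry and Gronwall's lemma give
$$
\|\Phi(A)-\Phi(A')\|_2\le e^{Ch}\|A-A'\|_2 .
$$
Since $E_{\mathcal A_t}$ annihilates the stochastic integrals, we also have
$$
\|E_{\mathcal A_t}(\Phi(A)-\Phi(A'))-(A-A')\|_2\le Ch\|A-A'\|_2 .
$$

Put $d_k=\operatorname{dist}_2(X_k,\mathcal D_k)$, and take $A=X_k$ and $A'=E_{\mathcal D_k}X_k$. As $\mathcal D_{k+1}\subset\mathcal C_k$,
$$
d_{k+1}^2=\ell_k^2+\delta_k^2,\qquad\delta_k=\operatorname{dist}_2(E_{\mathcal C_k}\Phi(A),\mathcal D_{k+1}).
$$
By (4.1), $E_{\mathcal C_k}\Phi(A')\in\mathcal D_{k+1}$, so $\delta_k\le e^{Ch}d_k$. Moreover, the contraction $E_{\mathcal A_t}$ maps both $\mathcal D_{k+1}$ and $\Phi(A')$ into $\mathcal D_k$. Hence
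$$
\delta_k\ge\operatorname{dist}_2\big(E_{\mathcal A_t}(\Phi(A)-\Phi(A')),\mathcal D_k\big)\ge(1-Ch)\,d_k .
$$
Iterating from $d_0=0$ proves the claim. ∎

### 4.3 Double Integrals with an Inserted Operator

Let $A\in\mathcal A_t$ be self-adjoint with distribution $\mu$. For $K_1,K_2\in H$ set
$$
\mathcal I^A(\Theta,K_1\otimes K_2)=T^A_\Theta\big(\theta_kI_1(K_1),\theta_kI_1(K_2)\big)-\Big(\int_0^1K_1K_2\Big)\int\Theta(A,y,A)\,\mu(dy).
$$
Split $\Theta$ into its $\mu$-mean $\bar\Theta(x,z)$ in the middle variable and the remainder. Then $\mathcal I^A(\Theta,K)$ has two components in the spaces (4.1). Up to the order of the factors, they are $\bar\Theta\otimes I_2(K)$ and $(\Theta-\bar\Theta)\otimes K$, where $K\in H\otimes H\subset L_2^\circ(\mathcal W)^{\otimes2}$. So $\mathcal I^A$ extends linearly to all $K\in H\otimes H$, with
$$
\|\mathcal I^A(\Theta,K)\|_2=\|\Theta\|_{L^2(\mu^{\otimes3})}\|K\|. \tag{4.2}
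$$

Write $\Delta_s=W_s-W_t$. Riemann sums give
$$
\int_t^{t+h}T^A_\Theta(\Delta_s,dW_s)=h\,\mathcal I^A(\Theta,1_{u<v}),\qquad\int_t^{t+h}T^A_\Theta(dW_s,\Delta_s)=h\,\mathcal I^A(\Theta,1_{u>v}), \tag{4.3}
$$
$$
\int_t^{t+h}T^A_\Theta(\Delta_s,\Delta_s)\,ds\in h^2\,\mathcal I^A\big(\Theta,1-\max(u,v)\big)+\mathcal A_t . \tag{4.4}
$$

**Lemma 4.4.** *Let $K$ be $1_{u<v}$ or $1-\max(u,v)$, and let $\mathcal B\ne\mathcal W$. There is $\beta>0$, depending only on $K$ and $\mathcal B$, such that*
$$
\operatorname{dist}_2\big(\mathcal I^A(\Theta,K),\mathcal C_k\big)\ge\beta\operatorname{osc}_\mu(\Theta).
$$

*Proof.* The second component above gives the inequality with $\beta=\|K-(E_{\mathcal B}\otimes E_{\mathcal B})K\|$. If $\beta=0$, the range of the integral operator with kernel $K$ lies in $L_2(\mathcal B)$. This range is dense in $H$, because the adjoint operator is injective, as one sees by differentiating once or twice. Then $\mathcal B$ contains every $W_u$, a contradiction. ∎

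## 5 Algebras Generated by Multiple Wigner Integrals

**Theorem 5.1.** *The von Neumann algebra generated by finitely many elements of $\mathcal P$ is a proper subalgebra of $\mathcal W$.*

We first pass to generators with indecomposable kernels and show that their free Malliavin matrix is invertible. This produces a derivation that annihilates them. Regularizing a family of polynomials by splitting off products is an idea from the commutative theory [2, 10]. The final integration by parts is modelled on Malliavin calculus and on Voiculescu's conjugate variables [22].

### 5.1 Relations of Bounded Degree

Let $\mathcal M=\mathcal W\bar\otimes\mathcal W^{op}$, with trace $\tau=\varphi\otimes\varphi$. The elements $U_{v,w}=U_v\otimes U_{\bar w}$ form an orthonormal basis of $L_2(\mathcal M)$. We call $|v|+|w|$ their degree. With this convention, left multiplication by $U_{v,w}$ acts on both index words by the rule (2.2).

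Elements $\Xi$ of degree at most $n$ satisfy the Haagerup-type inequality
$$
\|\Xi\|\le C_n\|\Xi\|_2. \tag{5.1}
$$
Indeed, (2.2) writes $\Xi$ as a sum of boundedly many operators $\sum c\,(l_{v'}\otimes l_{w'})(l_{v''}\otimes l_{w''})^*$, each with four fixed word lengths. Isometries belonging to distinct words of equal length have orthogonal ranges. So each such operator has norm at most the $\ell^2$ norm of its coefficients.

Let $\mathcal H$ be a Hilbert space ultrapower of $L_2(\mathcal M)$ along a free ultrafilter on $\mathbb N$. The bounded operators on $L_2(\mathcal M)$ act on $\mathcal H$ by a $*$-representation. Fix linearly independent $\eta_1,\dots,\eta_p\in\mathcal H$. Let $\mathcal E_n$ be the Hilbert space of $p$-tuples $\Xi=(\Xi^1,\dots,\Xi^p)$ of elements of degree at most $n$, and put
$$
\pi\Xi=\sum_m\Xi^m\eta_m,\qquad\mathcal R_n=\mathcal E_n\cap\ker\pi .
$$
By (5.1), $\pi$ is bounded on $\mathcal E_n$. Let $\lambda_n:\mathcal E_n\to H^{\otimes n}\otimes\mathbb C^p$ extract the coefficients of the $U_{v,\emptyset}$ with $|v|=n$. Let $\mathcal L_n$ be the closure of $\lambda_n\mathcal R_n$.

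**Lemma 5.2.** *We have $\mathcal L_0=0$. For $n\ge1$, $\mathcal L_n=(H\otimes\mathcal L_{n-1})\oplus V_n$ with $\dim V_n<\infty$.*

*Proof.* We prove this by induction, together with the estimate
$$
\operatorname{dist}_2(\Xi,\mathcal R_n)\le C\|\pi\Xi\|\qquad(\Xi\in\mathcal E_n). \tag{5.2}
$$
For $n=0$, both claims follow from linear independence.

Let $n\ge1$. For $\Xi\in\mathcal E_{n-|v|-|w|}$, the vector $\lambda_n(U_{v,w}\Xi)$ is zero if $w\ne\emptyset$, and equals $e_v\otimes\lambda_{n-|v|}\Xi$ otherwise. Hence $H\otimes\mathcal L_{n-1}\subset\mathcal L_n$. Moreover, the closed space
$$
\mathcal R_n'=\{\Xi\in\mathcal R_n:\lambda_n\Xi\in H\otimes\mathcal L_{n-1}\}
$$
contains $\mathcal R_{n-1}$ and all $U_{v,w}\mathcal R_{n-|v|-|w|}$ with $1\le|v|+|w|\le n$.

*Step 1: approximate orthogonality.* Fix $N$. Let $\Xi\in\mathcal E_n$ be a finite combination of basis vectors, with all letters at most $N'$. Call the letters in $(N,N']$ *high*. Cutting each word after its last high letter gives
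$$
\Xi=\sum_{v,w}U_{v,w}\,\Xi_{v,w},\qquad\|\Xi\|_2^2=\sum_{v,w}\|\Xi_{v,w}\|_2^2 .
$$
Here each of $v,w$ is empty or ends in a high letter, and $\Xi_{v,w}\in\mathcal E_{n-|v|-|w|}$ involves only letters at most $N$. The constants below do not depend on $N$, $N'$ or $\Xi$.

Let $\Pi_r$ project onto the pairs of words with no high letter in the first $r$ places of either word. For a fixed place, the projections onto the pairs having letter $j$ at that place are mutually orthogonal as $j$ varies. Summing their tails over the $4n$ relevant places gives
$$
\|\eta_m-\Pi_{2n}\eta_m\|\le\varepsilon_N,
$$
where $\varepsilon_N\to0$ does not depend on $N'$. Define $\pi'$ like $\pi$, with $\Pi_{2n}\eta_m$ in place of $\eta_m$. By (5.1), $\|\pi-\pi'\|\le C\varepsilon_N$ on $\mathcal E_n$.

Multiplication by $\Xi_{v,w}$ deletes at most $n$ letters and adds no high letter. So $\pi'\Xi_{v,w}$ lies in the range of $\Pi_n$. On this range $U_{v,w}$ acts as $l_v\otimes l_w$, because the final high letters of $v$ and $w$ cannot be contracted in (2.2). The images for different $(v,w)$ are orthogonal, since each prefix is recovered by cutting after the last high letter among the first $n$ places. These are identities between bounded operators, so they persist in $\mathcal H$. Therefore $\|\pi'\Xi\|^2=\sum\|\pi'\Xi_{v,w}\|^2$, and
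$$
\Big(\sum_{v,w}\|\pi\Xi_{v,w}\|^2\Big)^{1/2}\le\|\pi\Xi\|+C\varepsilon_N\|\Xi\|_2=:\delta .
$$

*Step 2: correction to an exact relation.* For $(v,w)\ne(\emptyset,\emptyset)$, use (5.2) in lower degree to write
$$
\Xi_{v,w}=S_{v,w}+G_{v,w},\qquad S_{v,w}\in\mathcal R_{n-|v|-|w|},\qquad\|G_{v,w}\|_2\le C\|\pi\Xi_{v,w}\|.
$$
Then $S=\sum U_{v,w}S_{v,w}\in\mathcal R_n'$. Let $G$ be the part of degree exactly $n$ of
$$
\Xi-S=\Xi_{\emptyset,\emptyset}+\sum U_{v,w}G_{v,w}.
$$
Only terms without contractions contribute to $G$. For fixed lengths $|v|,|w|$, the terms of the sum are then orthogonal. Thus $\|G\|_2\le\|\Xi_{\emptyset,\emptyset}\|_2+C\delta$.

The element $\Xi-S-G$ lies in $\mathcal E_{n-1}$ and has image $\pi\Xi-\pi G$. Applying (5.2) to it, we obtain
$$
\operatorname{dist}_2(\Xi,\mathcal R'_n)\le C\big(\|\pi\Xi\|+\varepsilon_N\|\Xi\|_2+\|\Xi_{\emptyset,\emptyset}\|_2\big).
$$
The map $\Xi\mapsto\Xi_{\emptyset,\emptyset}$ is the finite rank projection onto words with letters at most $N$. So this inequality extends by density to $\mathcal E_n$.

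*Step 3: conclusion.* Fix $N$ with $C\varepsilon_N\le1/2$. On $\mathcal E_n\ominus\mathcal R'_n$ we get
$$
\|\Xi\|_2\le2C\big(\|\pi\Xi\|+\|\Xi_{\emptyset,\emptyset}\|_2\big).
$$
So $\pi$ is bounded below on a closed subspace of finite codimension in $\mathcal E_n\ominus\mathcal R'_n$. It therefore has closed range and finite-dimensional kernel there. The first fact gives (5.2). The second says that $\mathcal R'_n$ has finite codimension in $\mathcal R_n$, so $H\otimes\mathcal L_{n-1}$ has finite codimension in $\mathcal L_n$. ∎

### 5.2 The Free Malliavin Matrix

The directional free Malliavin derivatives $\partial_j:\mathcal P\to\mathcal M$ [4, Section 5] are given by $\partial_jU_v=\sum_{v=v'jv''}U_{v'}\otimes U_{v''}$. They satisfy
$$
\partial_j(GG')=(1\otimes G')\,\partial_jG+(G\otimes1)\,\partial_jG',\qquad\|\partial_jI_n(K)\|_2\le\sqrt n\,\|K\|. \tag{5.3}
$$

Let $\mathcal N_n\subset H^{\otimes n}$ be the algebraic span of the tensors $K\otimes K'$ with $K\in H^{\otimes m}$, $K'\in H^{\otimes(n-m)}$ and $0<m<n$. In particular, $\mathcal N_1=0$. Call a finite family $G_i=I_{n_i}(K_i)$, with $n_i\ge1$, *regular* if for each $n$ its kernels of order $n$ are linearly independent modulo $\mathcal N_n$.

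**Lemma 5.3.** *Every finite subset of $\mathcal P$ lies in the unital algebra generated by a regular family.*

*Proof.* Pass to homogeneous components, and let $n$ be the highest order. Among the kernels of order $n$, keep a maximal subset that is independent modulo $\mathcal N_n$. Each discarded integral is a linear combination of the retained ones plus an element of $I_n(\mathcal N_n)$. By the product formula, that element is a polynomial in finitely many integrals of order less than $n$. Add these to the family and continue with $n-1$. ∎

**Lemma 5.4.** *Let $G_1,\dots,G_q$ be regular, and let $D_N=(\partial_jG_i)_{i\le q,\,j\le N}$. Then $D_ND_N^*$ is invertible in $M_q(\mathcal M)$ for some $N$.*

*Proof.* Otherwise there are unit vectors $\xi^{(N)}\in L_2(\mathcal M)^q$ with $\|D_N^*\xi^{(N)}\|\le1/N$. They define $\xi_1,\dots,\xi_q\in\mathcal H$, not all zero, such that
$$
\sum_i(\partial_jG_i)^*\xi_i=0\qquad\text{for all }j.
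$$
Choose a basis $\eta_1,\dots,\eta_p$ of their span and write $\xi_i=\sum_mc_{im}\eta_m$. Let $n$ be the largest $n_i$ with $\xi_i\ne0$. Then
$$
\Xi_j=\Big(\sum_ic_{im}(\partial_jG_i)^*\Big)_{m\le p}\in\mathcal R_{n-1}.
$$
Let $K_i^*$ be the kernel of $G_i^*$. The formula for $\partial_j$ and Lemma 5.2 give
$$
\Big(\sum_{i:\,n_i=n}c_{im}K_i^*\Big)_{m\le p}=\sum_je_j\otimes\lambda_{n-1}\Xi_j\ \in\ H\otimes\mathcal L_{n-1}=\bigoplus_{r=1}^{n-1}H^{\otimes(n-r)}\otimes V_r .
$$
The $V_r$ are finite-dimensional, so each component on the left lies in $\mathcal N_n$. This space is invariant under $K\mapsto K^*$. Regularity now forces $c_{im}=0$ whenever $n_i=n$, contrary to the choice of $n$. ∎

### 5.3 Proof of Theorem 5.1

For $\Xi\in\mathcal M$, let $\Xi_{(n)}$ denote its part of degree $n$. Put
$$
\mathcal S=\Big\{\Xi\in\mathcal M:\sum_n(n+1)\|\Xi_{(n)}\|_2^2<\infty\Big\}.
$$
We use the standard rotation of $W$ towards a free copy $W'$. The substitution $W\mapsto W\cos\vartheta+W'\sin\vartheta$ in both tensor factors defines a trace-preserving $*$-homomorphism $\iota_\vartheta$ on $\mathcal M$, and
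$$
\|\iota_\vartheta\Xi-\iota_0\Xi\|_2^2=2\sum_n(1-\cos^n\vartheta)\,\|\Xi_{(n)}\|_2^2 .
$$
Hence $\Xi\in\mathcal S$ if and only if $\|\iota_\vartheta\Xi-\iota_0\Xi\|_2=O(|\vartheta|)$ as $\vartheta\to0$. So $\mathcal S$ is a $*$-algebra. By the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$, a matrix over $\mathcal S$ that is invertible over $\mathcal M$ is invertible over $\mathcal S$.

Let $\mathcal B$ be the algebra in the theorem. Apply Lemma 5.3 to its generators and their adjoints, and take $D=D_N$ from Lemma 5.4. Define $\Upsilon_j\in\mathcal S$ by
$$
(\Upsilon_j)_{j\le N}=-D^*(DD^*)^{-1}(\partial_{N+1}G_i)_{i\le q},\qquad\Upsilon_{N+1}=1 .
$$
The map $\nabla G=\sum_{j\le N+1}(\partial_jG)\Upsilon_j$ satisfies the Leibniz rule in (5.3) and annihilates every $G_i$. It therefore vanishes on a subspace that is dense in $L_2(\mathcal B)$.

By (5.3) and the Cauchy–Schwarz inequality,
$$
|\tau((\partial_jG)\Upsilon_j)|\le\|G\|_2\Big(\sum_n(n+1)\|(\Upsilon_j)_{(n)}\|_2^2\Big)^{1/2}\qquad(G\in\mathcal P).
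$$
So $\tau\circ\nabla$ extends to a bounded functional on $L_2(\mathcal W)$. It vanishes on $L_2(\mathcal B)$ and equals $1$ at $I_1(e_{N+1})$. Hence $\mathcal B\ne\mathcal W$. ∎

## 6 Itô–Taylor Expansion and the Barrier $\gamma=1/2$

*Proof of Theorem 4.2(1).* On the step $[t,t+h]$, with $t=t_k$, we take all operator integrals at $X_t$. By (2.1), $X_s-X_t=T_\sigma(\Delta_s)+O(h)$. By (2.3),
$$
b^i(X_s)=b^i(X_t)+T_{(b^i)^{[1]}\sigma}(\Delta_s)+O(h),
$$
and likewise for $c^i$. Inserting this into (1.1) and using (2.1) again gives the Milstein expansion of [20] in the form
$$
X_{t+h}=X_t+h\,a(X_t)+T_\sigma(\Delta_{t+h})+\int_t^{t+h}\!T_F(\Delta_s,dW_s)+\int_t^{t+h}\!T_{\tilde F}(dW_s,\Delta_s)+O(h^{3/2}).
$$
By (4.3) and (3.2), the two integrals add up to
$$
h\,\mathcal I(\tilde F,1)+h\,\mathcal I\big((x-z)R,1_{u<v}\big).
$$
The first summand involves only $X_t$ and the increment. Hence
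$$
X_{t+h}\in h\,\mathcal I\big((x-z)R,1_{u<v}\big)+\mathcal C_k+O(h^{3/2}). \tag{6.1}
$$
By (4.2), $\ell_k\le Ch$, and Lemma 4.3 gives the upper bound.

By Theorem 5.1, $\mathcal B\ne\mathcal W$. Lemma 4.4 thus gives $\ell_k\ge\beta h\,m(t_k)-Ch^{3/2}$, where $m(t)=\operatorname{osc}_{\mu_t}((x-z)R)$ is continuous. Since $R$ is symmetric and nonconstant, it depends on its middle variable. So $m>0$ on $(0,T)$ by Lemma 3.2. Therefore
$$
\liminf_{h\to0}\ h^{-1}\sum_k\ell_k^2\ge\beta^2\int_0^Tm(t)^2\,dt>0,
$$
and Lemma 4.3 gives the lower bound. ∎

**Corollary 6.1.** *Under Assumption 3.1, some sample algebra of finite type gives strong order one in $L_2(\varphi)$ if and only if $R$ is constant. In that case the samples $W_1$ and $\int_0^1W_u\,dW_u$ suffice.*

*Proof.* Necessity has just been shown. If $R\equiv\kappa$, the first term in (6.1) is the commutator $\kappa\,[X_t,\int_t^{t+h}\Delta_s\,dW_s]$, which lies in $\mathcal C_k$. So $\ell_k=O(h^{3/2})$, and Lemma 4.3 applies. ∎

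## 7 Construction of Methods for Constant $R$

Let $R\equiv\kappa$. The functions $f$ and $f^{-1}$ are Lipschitz on compact intervals, and conditional expectations preserve spectral bounds. Hence $\ell_k$ is comparable to $\operatorname{dist}_2(Z_{t+h},\mathcal C_k)$, and we may work with (3.4). All estimates below are uniform in $t=t_k$.

### 7.1 Linearization

We adapt the classical linearization of Riccati equations [18]. Put
$$
\hat\alpha_s(z)=\alpha_s(z)+\kappa z-\kappa^2\varphi(Z_s)z^2,\qquad M=\begin{pmatrix}0&1\\\kappa&0\end{pmatrix}.
$$
Given a smooth real function $r_s$, let $Q$ solve $dQ=\kappa\,dW\,ZQ-r_sZQ\,ds$ with $Q_t=1$, and put $P=ZQ$. The Itô correction in this product is $dZ\,dQ=(\kappa Z-\kappa^2\varphi(Z)Z^2)Q\,ds$. Consequently
$$
dP=dW\,Q+\big(\hat\alpha_s(Z)-r_sZ^2\big)Q\,ds,\qquad dQ=\kappa\,dW\,P-r_sP\,ds. \tag{7.1}
$$
On the step, $Q=1+O(h^{1/2})$, so $Z=PQ^{-1}$.

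For $g\in M_2(\mathcal A)$ write $g\cdot Y=(g_{11}Y+g_{12})(g_{21}Y+g_{22})^{-1}$. If $Y$ ranges over a bounded set and $g$ is near the identity, this is defined and is Lipschitz in $g$ in operator norm. It is also Lipschitz in $Y$ in $L_2(\varphi)$, because
$$
g\cdot Y-g\cdot Y'=\big(g_{11}-(g\cdot Y')g_{21}\big)(Y-Y')(g_{21}Y+g_{22})^{-1}. \tag{7.2}
$$

**Lemma 7.1.** *Let $B_s$ be a smooth real $2\times2$ matrix function on $[0,T]$, and let $dg=(M\,dW_s+B_s\,ds)\,g$ with $g_t=1$. If $\mathcal B\supset\mathcal B^{(n)}$, there is $\bar g\in M_2(\mathcal B_k)$ with $g_{t+h}=\bar g+O(h^{(n+1)/2})$.*

*Proof.* By (2.1), stopping the Picard series after $n$ integrations leaves an error $O(h^{(n+1)/2})$. Expand $B_s$ in powers of $s-t$ and discard all further terms of that size. After the time integrations are carried out, each remaining term is a scalar matrix times $h^{p/2+j}\theta_kI_p(K)$. Here $p+2j\le n$, and $K$ is a polynomial of degree at most $j$ restricted to $\{u_1>\dots>u_p\}$. ∎

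### 7.2 Quadratic Drift - Arbitrary Order

*Proof of Theorem 4.2(3).* Write $\hat\alpha_s(z)=r^0_s+r^1_sz+r_sz^2$, and use this $r_s$ in (7.1). Then $(P,Q)^{\mathsf T}$ solves the linear system of Lemma 7.1 with
$$
B_s=\begin{pmatrix}r_s^1&r_s^0\\-r_s&0\end{pmatrix}.
$$
Hence $Z_{t+h}=g_{t+h}\cdot Z_t=\bar g\cdot Z_t+O(h^{(n+1)/2})$, and $\bar g\cdot Z_t\in\mathcal C_k$. So $\ell_k=O(h^{(n+1)/2})$, and Lemma 4.3 completes the proof. ∎

### 7.3 General Drift - Exact Order $\gamma=3/2$

*Proof of Theorem 4.2(2).* Enlarging a sample algebra can only decrease the error. It therefore suffices to prove both bounds for algebras $\mathcal B\supset\mathcal B^{(4)}$ of finite type.

*Step 1: removing the noise.* We factor out the flow of the noise, in the manner of Doss and Sussmann [8]. Take $r=0$ in (7.1), and let $dg=M\,dW\,g$ with $g_t=1$. Variation of constants gives
$$
\binom{p_s}{q_s}:=g_s^{-1}\binom{P_s}{Q_s}=\binom{Z_t}{1}+\int_t^sg_u^{-1}\binom{\hat\alpha_u(Z_u)Q_u}{0}\,du .
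$$
Put $Y_s=p_sq_s^{-1}$. Then $Z_s=g_s\cdot Y_s$, $Y_s=g_s^{-1}\cdot Z_s$, and
$$
\dot Y_s=\big[(g_s^{-1})_{11}-Y_s(g_s^{-1})_{21}\big]\ \hat\alpha_s(Z_s)\ \big[(g_s)_{21}Y_s+(g_s)_{22}\big]. \tag{7.3}
$$
By Lemma 7.1, $g_{t+h}$ and its inverse lie within $O(h^{5/2})$ of $M_2(\mathcal B_k)$. Applying (7.2) with $Y'=E_{\mathcal C_k}Y_{t+h}$ gives
$$
\operatorname{dist}_2(Z_{t+h},\mathcal C_k)\le C\operatorname{dist}_2(Y_{t+h},\mathcal C_k)+Ch^{5/2}. \tag{7.4}
$$
The same inequality holds with $Y$ and $Z$ exchanged.

*Step 2: expansion of (7.3).* Write $A=Z_t$, $\psi=\hat\alpha_t$ and $\Gamma_s=\int_t^sdW_u\,\Delta_u$. Recall that $\sigma_0(x,y)=1-\kappa xy$, and take operator integrals at $A$. Since $M^2=\kappa$, we have, up to $O(h^{3/2})$,
$$
g_s=1+M\Delta_s+\kappa\Gamma_s,\qquad g_s^{-1}=1-M\Delta_s+\kappa(\Delta_s^2-\Gamma_s),\qquad Y_s=A+(s-t)\psi(A).
$$
To the same accuracy, the two brackets in (7.3) are
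$$
1+\kappa A\Delta_s+\kappa(\Delta_s^2-\Gamma_s)\qquad\text{and}\qquad1+\kappa\Delta_sA+\kappa\Gamma_s,
$$
and $Z_s=g_s\cdot Y_s$ gives
$$
Z_s-A=T_{\sigma_0}(\Delta_s)-\kappa\,T_{\sigma_0}(\Delta_s)\Delta_sA+\kappa(\Gamma_sA-A\Gamma_s)+(s-t)\psi(A).
$$

Call a term *simple* if it has the form $T_\Lambda(\omega_s)$, where $\Lambda$ does not depend on $s$ and $\omega_s$ is one of $1$, $s-t$, $\Delta_s$, $\Gamma_s$, $\Delta_s^2$. Since $\Delta_s^2=\Gamma_s+\Gamma_s^*+(s-t)$, the integral of a simple term over the step lies in $\mathcal C_k$.

Expand $\hat\alpha_s(Z_s)$ to first order in $s-t$ and by (2.3), and multiply out (7.3). The result is
$$
\dot Y_s=T_{\Theta}(\Delta_s,\Delta_s)+\text{simple terms}+O(h^{3/2}),
$$
where
$$
\begin{aligned}
\Theta={}&\psi^{[2]}(x,y,z)\,\sigma_0(x,y)\sigma_0(y,z)-\kappa z\,\sigma_0(x,y)\,\psi^{[1]}(x,z)\\
&+\kappa z\,\sigma_0(x,y)\,\psi^{[1]}(x,y)+\kappa x\,\sigma_0(y,z)\,\psi^{[1]}(y,z)+\kappa^2xz\,\psi(y).
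\end{aligned}
$$
The first line comes from the middle factor of (7.3). The second contains the three products of two first-order terms.

Now substitute the identities
$$
\begin{aligned}
\psi^{[1]}(x,y)&=\psi^{[1]}(x,z)+(y-z)\psi^{[2]},\\
\psi^{[1]}(y,z)&=\psi^{[1]}(x,z)+(y-x)\psi^{[2]},\\
\psi(y)&=\psi(x)+(y-x)\psi^{[1]}(x,z)+(y-x)(y-z)\psi^{[2]}.
\end{aligned}
$$
The coefficient of $\psi^{[2]}$ becomes
$$
\big(\sigma_0(x,y)+\kappa x(y-x)\big)\big(\sigma_0(y,z)+\kappa z(y-z)\big)=(1-\kappa x^2)(1-\kappa z^2).
$$
The remaining terms add up to $\kappa x\,\sigma_0(x,z)\psi^{[1]}(x,z)+\kappa^2xz\,\psi(x)$. This does not depend on $y$, so it contributes a simple term. Also, $\psi^{[2]}-\alpha_t^{[2]}$ is constant. We may therefore replace $\Theta$ by
$$
\Theta_t=(1-\kappa x^2)(1-\kappa z^2)\,\alpha_t^{[2]}(x,y,z).
$$
Integrating and using (4.4), we arrive at
$$
Y_{t+h}\in h^2\,\mathcal I^{Z_t}\big(\Theta_t,1-\max(u,v)\big)+\mathcal C_k+O(h^{5/2}). \tag{7.5}
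$$

*Step 3: summation.* Let $\nu_t$ be the distribution of $Z_t$, and put $m(t)=\operatorname{osc}_{\nu_t}(\Theta_t)$. This function is continuous. From (7.4) and its converse, (7.5), (4.2), Theorem 5.1 and Lemma 4.4, we obtain
$$
c\,h^2m(t_k)-Ch^{5/2}\le\ell_k\le Ch^2 .
$$
By hypothesis and continuity, $\alpha_t'''\not\equiv0$ for some $t\in(0,T)$. For this $t$ the symmetric function $\alpha_t^{[2]}$ is not constant, so $\Theta_t$ depends on its middle variable. Lemma 3.2, transported by $f$, gives $m(t)>0$. Thus $\int_0^Tm^2\,dt>0$, and $\sum_k\ell_k^2$ lies between two positive multiples of $h^3$ for small $h$. Lemma 4.3 completes the proof. ∎

## 8 Examples

By the *best order* we mean the supremum of the orders in $L_2(\varphi)$ over all sample algebras of finite type. For the four test equations of [20] we take $J=(0,\infty)$ and a time interval on which the solution stays positive and invertible.

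### 8.1 Additive Noise

For $dX=a(X)\,dt+dW$ we have $R=0$, and $f(x)=x$ gives $\alpha_t=a$. The best order is infinite if $a$ is at most quadratic, and $3/2$ for every other analytic $a$. The latter case includes the free Langevin equation with a quartic potential.

### 8.2 A Single Diffusion Term

Let $\sigma(x,y)=b(x)b(y)$, with $b$ nowhere zero. Then (3.2) gives
$$
R=b(x)b(y)b(z)\,b^{[2]}(x,y,z).
$$
This is constant only if $b$ is affine. For $R\equiv0$ this is clear. If $R\equiv\kappa\ne0$, then $b^{[2]}=\kappa\,\chi(x)\chi(y)\chi(z)$ with $\chi=1/b$. On the diagonal, every second divided difference satisfies $\partial_x^2b^{[2]}=2\partial_x\partial_yb^{[2]}$. Hence $\chi\chi''=2\chi'^2$, that is, $b''=0$, contradicting $\kappa\ne0$.

For $dX=X\,dW\,X$, the choice $f(x)=-1/x$ gives $\alpha_t=-\varphi(X_t)$, and the best order is infinite. For the geometric Brownian motion $dX=\theta X\,dt+\sqrt X\,dW\sqrt X$, the best order is $1/2$.

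**Remark 8.1.** Section 7.1.2 of [20] gives a scheme for nonlinear $b$ that uses only increments. It is stated for matrices, with a remark extending the proof of order one to general von Neumann algebras. Theorem 4.2(1) shows that this extension fails for free Brownian motion and non-affine $b$ satisfying Assumption 3.1. The discrepancy arises in Section 7.1 of [20], where time-ordered integrals inside the triple operator integrals are replaced by products of full increments. The affine case is not affected.

### 8.3 Geometric Brownian Motion with Two Diffusion Terms

For $dX=\theta X\,dt+X\,dW+dW\,X$ we have $\sigma=x+y$ and $R=1$. Take $z=f(x)=(x-1)/(x+1)$. By (3.5), $\alpha_t(f(x))$ is $(x+1)^{-2}$ times a polynomial of degree at most two in $x$. Since $1/(x+1)$ and $x/(x+1)$ are affine in $z$, the drift $\alpha_t$ is at most quadratic. The best order is infinite, although $d=2$.

### 8.4 CIR Equation

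Consider $dX=(a_0-a_1X)\,dt+\epsilon(\sqrt X\,dW+dW\sqrt X)$ with $\epsilon>0$. Here $R=0$. The square root substitution $f(x)=\sqrt x/\epsilon$, used in [9, 15], gives
$$
\alpha_t(z)=\frac{a_0-\epsilon^2}{2\epsilon^2z}-\frac{a_1}{2}\,z .
$$
The best order is exactly $3/2$ unless $a_0=\epsilon^2$. In particular, under the Feller condition $a_0\ge2\epsilon^2$, additional iterated integrals raise the order one of [15] to $3/2$, and no fixed finite family raises it further.

## References

[1] M. Aguiar, On the associative analog of Lie bialgebras, *J. Algebra* 244 (2001).

[2] T. Ananyan, M. Hochster, Small subalgebras of polynomial rings and Stillman's conjecture, *J. Amer. Math. Soc.* 33 (2020).

[3] N. Azamov, A. Carey, P. Dodds, F. Sukochev, Operator integrals, spectral shift, and spectral flow, *Canad. J. Math.* 61 (2009).

[4] P. Biane, R. Speicher, Stochastic calculus with respect to free Brownian motion and analysis on Wigner space, *Probab. Theory Related Fields* 112 (1998).

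[5] M. Capitaine, C. Donati-Martin, The Lévy area process for the free Brownian motion, *J. Funct. Anal.* 179 (2001).

[6] J. M. C. Clark, R. J. Cameron, The maximum rate of convergence of discrete approximations for stochastic differential equations, *Lecture Notes in Control and Inform. Sci.* 25, Springer, 1980.

[7] A. Deya, R. Schott, On the rough-paths approach to non-commutative stochastic calculus, *J. Funct. Anal.* 265 (2013).

[8] H. Doss, Liens entre équations différentielles stochastiques et ordinaires, *Ann. Inst. H. Poincaré B* 13 (1977); H. Sussmann, On the gap between deterministic and stochastic ordinary differential equations, *Ann. Probab.* 6 (1978).

[9] H. Graf, H. Port, G. Schlüchtermann, Free CIR processes, *Infin. Dimens. Anal. Quantum Probab. Relat. Top.* 25 (2022).

[10] D. Kane, A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions, *Ann. Probab.* 45 (2017).

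[11] V. Kargin, On free stochastic differential equations, *J. Theoret. Probab.* 24 (2011).

[12] P. Kloeden, E. Platen, *Numerical Solution of Stochastic Differential Equations*, Springer, 1992.

[13] T. Mai, Regularity of distributions of Wigner integrals, arXiv:1512.07593.

[14] T. Müller-Gronbach, L. Yaroslavtseva, Sharp lower error bounds for strong approximation of SDEs with discontinuous drift coefficient by coupling of noise, arXiv:2010.00915.

[15] Y. Niu, Z. Peng, J. Wei, Z. Yin, D. Zeng, A positivity-preserving numerical method for the free Cox–Ingersoll–Ross equation, arXiv:2610.39631.

[16] Y. Niu, J. Wei, Z. Yin, D. Zeng, Stochastic theta methods for free stochastic differential equations, arXiv:2402.04094.

[17] OpenAI, An isomorphism of the free group factors, preprint, 2026, github.com/openai/math.

[18] W. T. Reid, *Riccati Differential Equations*, Academic Press, 1972.

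[19] G. Schlüchtermann, M. Wibmer, Numerical solution of free stochastic differential equations, arXiv:2210.00348.

[20] G. Schlüchtermann, M. Wibmer, On Milstein-type methods for free stochastic differential equations, arXiv:2502.11233.

[21] D. Shlyakhtenko, On the isomorphism of semicircular algebras: free complementation in free group factors, arXiv:2610.19590.

[22] D. Voiculescu, The analogues of entropy and of Fisher's information measure in free probability theory V, *Invent. Math.* 132 (1998).
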